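# Mixed normal limits and a sharp design condition for a Cox–Ingersoll–Ross model with integral feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ning (2026) proved that high-frequency sampling of the Cox–Ingersoll–Ross (CIR) diffusion preserves local asymptotic normality (LAN) for every Feller index above 1, with no relation between mesh and horizon. We show that this conclusion does not survive an arbitrarily weak feedback of $\int ds/X_s$ into the immigration rate, although the gamma stationary law and continuous-observation LAN do. The diffusion scale and feedback are known, the initial state is fixed, and the equilibrium Feller index satisfies $1<r<3$. Then $n$ observations at mesh $\Delta_n$ form a LAN experiment if and only if $n\Delta_n^{(3r-1)/(r+1)}\to0$. At and beyond this threshold, with the mean-reversion parameter known, the limit is mixed normal. Its information is an explicit functional of a stable subordinator, and the optimal rate stops improving at $\Delta_n^{(r-1)/(r+1)}$, however long the record.

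*Keywords:* Cox–Ingersoll–Ross process, local asymptotic mixed normality, high-frequency observations, information loss, stable subordinator

*2020 MSC:* Primary 62M05; Secondary 62F12, 60J60, 60G52.

## 1. Experiment and main statements

Fix known constants $\sigma,\gamma,m,x_0>0$. For $\theta=(a,b)\in\Theta=(\sigma,\infty)\times(0,\infty)$, let $\mathbb P_\theta$ be the law of

$$dX_t=(a_t-bX_t)dt+\sqrt{2\sigma X_t}\,dW_t,\qquad a_t=a+\gamma\int_0^t\Big(\frac1{X_s}-m\Big)ds,\qquad X_0=x_0. \tag{1.1}$$

The excluded value $\gamma=0$ gives the CIR model. The data are $X_{t_k}$, where $t_k=k\Delta_n$ for $0\le k\le n$, and

$$\Delta_n\to0,\qquad T_n=n\Delta_n\to\infty. \tag{1.2}$$

They generate a $\sigma$-field $\mathcal G_n$ and have law $Q_{\theta,n}$.

Fix $\theta_0=(a_0,b_0)\in\Theta$, write $b=b_0$ and $\mathbb P_0=\mathbb P_{\theta_0}$, and put

$$\bar a=\sigma+\frac bm,\qquad r=\frac{\bar a}\sigma,\qquad I_0=\frac1{2\sigma}\begin{pmatrix}m&-1\\-1&\bar a/b\end{pmatrix}.$$

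We call $r$ the equilibrium Feller index. If $m=b_0/(a_0-\sigma)$, then $\bar a=a_0$. In that case $I_0$ and the stationary law of $X$ are exactly those of the CIR model at $\theta_0$, for every $\gamma>0$. Throughout, LAN includes nonsingularity of the information, and the expansion is required along all convergent sequences of local parameters.

**Theorem 1.1** (Sharp design condition). *Suppose $1<r<3$ and (1.2) holds. Observation of the path on $[0,T_n]$ is LAN at $\theta_0$ with rate $\sqrt{T_n}$ and information $I_0$. If*

$$n\Delta_n^{(3r-1)/(r+1)}\to0, \tag{1.3}$$

*the sampled experiment is LAN with the same rate and information. If (1.3) fails, the sampled experiment is not LAN at any rate, even when $b$ is known.*

The exponent in (1.3) takes every value in $(1,2)$. Thus no condition $n\Delta_n^p\to0$ with a fixed $p>1$ ensures LAN throughout this family.

To describe what replaces LAN, put $\alpha=(r-1)/2$ and $\nu=2/(r+1)$. For a Brownian motion $B$ and an independent $N\sim\mathcal N(0,\gamma/(r-1))$, let

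$$\Xi_y=\int_0^\infty e^{-2(b/m+y)v-\gamma v^2-\sqrt{8\sigma}B_v}dv,\qquad \kappa=\frac{(b/\sigma)^r\,\Gamma(1-\alpha)}{2\Gamma(r)}\,\mathbb E[\Xi_N^{\alpha-1}].$$

Restricting the integral to $[0,1]$ shows that $\kappa<\infty$. Define

$$\tau_n=\big\{\kappa\,(m\gamma^2\Delta_n^2/12)^\alpha\big\}^{-\nu},\qquad \delta_n=\sqrt{\frac{2\sigma}{m\tau_n}}\asymp\Delta_n^{(r-1)/(r+1)}. \tag{1.4}$$

Condition (1.3) says that $T_n/\tau_n\to0$. For a nondecreasing right-continuous function $k$ with $k(0)=0$, and $0<\lambda<\infty$, set

$$\frac1{\mathcal J_\lambda(k)}=\min\Big\{\int_0^\lambda\phi'(s)^2ds+\int_0^\lambda\phi^2\,dk:\ \phi\in H^1(0,\lambda),\ \phi(0)=1,\ \phi(\lambda)=0\Big\}. \tag{1.5}$$

Let $\mathcal J_\infty(k)$ be the increasing limit as $\lambda\to\infty$. Finally, let $A$ be the stable subordinator with $\mathbb Ee^{-uA(s)}=e^{-su^\alpha}$.

**Theorem 1.2** (Mixed normal limit). *Suppose $1<r<3$, (1.2) holds, and $T_n/\tau_n\to\lambda\in(0,\infty]$. There are $\mathcal G_n$-measurable $U_n,J_n$ such that, for all deterministic $h_n\to h\in\mathbb R$,*

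$$\log\frac{dQ_{(a_0+h_n\delta_n,b),n}}{dQ_{\theta_0,n}}=h_nU_n-\frac12h_n^2J_n+o_{\mathbb P_0}(1),\qquad (U_n,J_n)\xrightarrow{\mathcal L}(\sqrt J\,G,J). \tag{1.6}$$

*Here $J=\mathcal J_\lambda(A)$, and $G$ is an independent standard normal variable. The variable $J$ is nonconstant and lies in $(0,\lambda)$ almost surely. For $\lambda=\infty$,*

$$\mathbb Ee^{-u/J}=\frac{2\nu^\nu}{\Gamma(\nu)}\sqrt u\,K_\nu\big(2\nu u^{1/(2\nu)}\big),\qquad u>0, \tag{1.7}$$

*where $K_\nu$ is the modified Bessel function of the second kind.*

On this scale the continuous path carries information $\lambda$.

**Corollary 1.3** (Risk bound). *In Theorem 1.2 let $\lambda=\infty$. For $p>0$ and any $\mathcal G_n$-measurable estimators $\hat a_n$,*

$$\lim_{C\to\infty}\liminf_{n\to\infty}\sup_{|a-a_0|\le C\delta_n}\mathbb E_{(a,b)}\Big|\frac{\hat a_n-a}{\delta_n}\Big|^p\ \ge\ \mathbb E|G|^p\,\mathbb EJ^{-p/2}.$$

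*The right side equals $\nu^{2\nu}\Gamma(1-\nu)/\Gamma(1+\nu)$ for $p=2$. It is infinite exactly when $p\ge r+1$.*

*Relation to earlier work.* Under (1.2) alone, sampling preserves drift LAN for regular elliptic diffusions (Gobet, 2002), for CIR with a large Feller index (Ben Alaya et al., 2020), for CIR with any index above 1 (Ning, 2026), and for CKLS diffusions (Ning and Shimizu, 2026). Ning recovers the continuous score, whose singular term is $\int ds/X_s$, by centering on each sampling interval. Model (1.1) feeds this same integral back into the drift. The centering then depends on an unobserved variable, and Theorem 1.1 shows that no other method can recover the score once (1.3) fails.

The parameter $a$ is the initial value of the feedback variable. The path determines $a_t-a$ exactly, whereas the sample determines it only up to an accumulating quadrature error. For $r<3$, rare excursions towards zero dominate that error (Section 3). We compute the sampled likelihood by deforming the path between sampling times (Section 4). The range $r\ge3$ is not treated. Appendix B gives further comparisons and credits.

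## 2. Ergodic inputs and the continuous experiment

Put $f(x)=x^{-1}-m$ and $Y_t=a_t-\bar a$. Then $Z=(X,Y)$ is a diffusion on $(0,\infty)\times\mathbb R$ with generator

$$\mathcal L=(\bar a+y-bx)\partial_x+\sigma x\partial_x^2+\gamma f(x)\partial_y.$$

With $b$ fixed, $a$ enters only through $Y_0=a-\bar a$. Let

$$\pi(dx)=\frac{(b/\sigma)^r}{\Gamma(r)}x^{r-1}e^{-bx/\sigma}dx,\qquad \mu=\pi\otimes\mathcal N\Big(0,\frac{\gamma}{r-1}\Big).$$

Note that $\pi(x^{-1})=m$ and $\pi(x)=\bar a/b$. The next lemma holds for all $b>0$ and is proved in Appendix A.1.

**Lemma 2.1** (Ergodicity).

*(i) There is a function $V\ge\max\{0,\log(1/x)\}$ with compact sublevel sets such that $\mathcal LV$ is bounded above and $\mathcal LV\le-1$ outside a compact set $C_0$. For fixed $x$, $V(x,y)=O(y)$ as $y\to+\infty$. In particular, $Z$ does not explode and $X$ stays positive.*

*(ii) The law $\mu$ is invariant and the stationary law $\mathbb P_\mu$ is ergodic. The transition laws have densities and converge to $\mu$ in total variation, uniformly over compact sets of starting points.*

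We often prove an estimate under $\mathbb P_\mu$ and use it from starting points in a compact set. This is justified as follows. By (ii), the path after a large fixed time is arbitrarily close in total variation to a stationary path. By (i), the path before that time stays in a compact set with probability arbitrarily close to one. In every application, that initial segment is negligible.

Itô's formula and localization give, for smooth $\Phi\ge0$,

$$u\,\mathbb P_\mu\Big(\sup_{s\le t}\Phi(Z_s)\ge u\Big)\le\mu(\Phi)+t\,\mu(|\mathcal L\Phi|). \tag{2.1}$$

Take $\Phi=\chi(x/x_1)$, where $\chi\ge0$ is smooth, equals one on $[0,1]$ and vanishes on $[2,\infty)$. We obtain

$$\mathbb P_\mu\Big(\inf_{s\le t}X_s\le x_1\Big)\le C(1+t)x_1^{r-1},\qquad 0<x_1\le1. \tag{2.2}$$

The feedback cancels when the drifts at two parameter values are subtracted. Girsanov's theorem, localized by Lemma 2.1(i) as in Ning (2026, Appendix A.1), therefore shows that the path laws on $[0,T]$ are equivalent, with

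$$\log\frac{d\mathbb P_{\theta_0+u}}{d\mathbb P_0}=u^\top M_T-\frac12u^\top\langle M\rangle_Tu,\qquad M_T=\begin{pmatrix}M_T^a\\M_T^b\end{pmatrix}=\int_0^T\begin{pmatrix}1\\-X_t\end{pmatrix}\frac{dW_t}{\sqrt{2\sigma X_t}}.$$

By ergodicity, $\langle M\rangle_T/T\to I_0$. This matrix is positive definite because $m\bar a/b>1$. The martingale central limit theorem proves the first assertion of Theorem 1.1.

Apply Itô's formula to $\log X$ and substitute $1/X=m+\dot Y/\gamma$. This gives

$$M_t^a=-\frac m{2\sigma}\int_0^tY_s\,ds+H(Z_t)-H(Z_0),\qquad \langle M^a\rangle_t=\frac{mt}{2\sigma}+\frac{Y_t-Y_0}{2\sigma\gamma}, \tag{2.3}$$

where $H(x,y)=\{\log x-(y+b/m)^2/(2\gamma)\}/(2\sigma)$. Also,

$$2\sigma M_t^b=X_0-X_t+\bar at+\int_0^tY_s\,ds-b\int_0^tX_s\,ds. \tag{2.4}$$

## 3. The stable clock and the quadrature error

From now on $1<r<3$. For $\tau\to\infty$, put

$$\varepsilon=(\kappa\tau)^{-1/(r-1)},\qquad A_\tau(s)=\varepsilon^2\int_0^{s\tau}X_t^{-3}dt.$$

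**Proposition 3.1** (Stable limit). *The finite-dimensional laws of $A_\tau$ converge to those of $A$, uniformly over compact sets of starting points. Moreover, for some $c_*>0$,*

$$\sup_{s\ge0}\{c_*s-A_\tau(s)\}=O_{\mathbb P_\mu}(1). \tag{3.1}$$

*Proof. Compactness.* Fix $\rho>0$. Use (2.2) at $x_1=\rho\varepsilon$, and apply Markov's inequality to the integral restricted to $\{X>\rho\varepsilon\}$. For large $\tau$ this gives

$$\mathbb P_\mu(A_\tau(s)>\rho^{-2})\le C(s+\tau^{-1})\rho^{r-1}.$$

Fix $u>0$. By this bound and stationarity, the functions $\varphi_\tau(s)=\mathbb E_\mu e^{-uA_\tau(s)}$ are asymptotically equicontinuous. Pass to a subsequence along which they converge locally uniformly to some $\varphi$. By Lemma 2.1, $\mathbb E_ze^{-uA_\tau(s)}\to\varphi(s)$ locally uniformly in $(z,s)$.

*One excursion.* Start from $(\varepsilon\xi,y)$, with $\xi>0$ and $y$ fixed. Let $\varsigma$ be the first time $X$ reaches $1/(2m)$. In the time scale $v=\int dt/X_t$,

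$$d\log X=(b/m+Y-bX)\,dv+\sqrt{2\sigma}\,dB_v,\qquad dY=\gamma(1-mX)\,dv.$$

Before $\varsigma$ we therefore have $y+\gamma v/2\le Y\le y+\gamma v$ and

$$yv+\frac{\gamma v^2}4\ \le\ \log\frac X{\varepsilon\xi}-\sqrt{2\sigma}B_v\ \le\ \Big(\frac bm+y\Big)v+\frac{\gamma v^2}2. \tag{3.2}$$

The upper bound shows that the value $v_\varsigma$ of the new clock at $\varsigma$ tends to infinity, and that $X\to0$ locally uniformly in $v$, both in probability. Hence that bound is asymptotically an equality on bounded $v$-intervals. The lower bound gives domination, so

$$\varepsilon^2\int_0^\varsigma X_t^{-3}dt=\varepsilon^2\int_0^{v_\varsigma}X^{-2}dv\xrightarrow{\mathcal L}\xi^{-2}\Xi_y.$$

The lower bound also gives $v_\varsigma=O_P(\sqrt{\log\tau})$. The same order then holds for $\varsigma$, for $Y_\varsigma\ge y$, and for $V(Z_\varsigma)$.

Let $\varsigma'$ be the next entrance time of $Z$ into $C_0$. On $[\varsigma,\varsigma']$, the process $V(Z_t)+t$ is a nonnegative supermartingale. Thus $\varsigma'$ and $\sup_{[\varsigma,\varsigma']}\log(1/X)$ are $O_P(\sqrt{\log\tau})$, and this interval contributes $o_P(1)$ to $A_\tau$. The strong Markov property at $\varsigma'$ yields

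$$\mathbb E_{(\varepsilon\xi,y)}e^{-uA_\tau(s)}\to\varphi(s)\,\mathbb Ee^{-u\Xi_y/\xi^2},\qquad s>0. \tag{3.3}$$

*Identification.* Write

$$1-e^{-uA_\tau(s)}=u\int_0^se^{-u\{A_\tau(s)-A_\tau(s')\}}dA_\tau(s').$$

The contribution of times with $X_{s'\tau}<\rho\varepsilon$ lies in $[0,1]$. By (2.2), it vanishes outside an event of probability at most $C(s+\tau^{-1})\rho^{r-1}$. By stationarity and $\tau\varepsilon^{r-1}=1/\kappa$, the remaining part has $\mathbb P_\mu$-expectation

$$\frac{u(b/\sigma)^r}{\kappa\Gamma(r)}\int_0^s\!\int_\rho^\infty\xi^{r-4}e^{-b\varepsilon\xi/\sigma}\,\mathbb E\big[\mathbb E_{(\varepsilon\xi,N)}e^{-uA_\tau(s')}\big]d\xi\,ds'.$$

Let $\tau\to\infty$, using (3.3) and $r<3$, and then let $\rho\downarrow0$. Since

$$\int_0^\infty\xi^{r-4}e^{-z/\xi^2}d\xi=\tfrac12\Gamma(1-\alpha)z^{\alpha-1},$$

the definition of $\kappa$ gives $1-\varphi(s)=u^\alpha\int_0^s\varphi$. Hence $\varphi(s)=e^{-su^\alpha}$ for every subsequence. The Markov property, tightness of $Z_{s\tau}$ and local uniformity in the starting point give convergence of all finite-dimensional laws.

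*Linear growth.* Let $2p=\mathbb P(A(1)>1)$, and let $C$ be compact. For large $\tau$, the conditional probability of $\{A_\tau(i+1)-A_\tau(i)>1\}$ given the path up to $i\tau$ is at least $p\mathbf 1_C(Z_{i\tau})$.

By the maximal ergodic inequality, outside an event of probability at most $2\mu(C^c)$, at least half of $Z_0,\dots,Z_{(l-1)\tau}$ lie in $C$ for every $l$. By Azuma's inequality, the probability that this happens and $A_\tau(l)<pl/4$ is at most $e^{-p^2l/32}$. Summing over large $l$ and enlarging $C$ proves (3.1) with $c_*=p/4$. □

We now take $\tau=\tau_n$ and drop the index from $\tau_n,\delta_n,\Delta_n,T_n$. By (1.4),

$$\varepsilon^2=m\gamma^2\tau\Delta^2/12,\qquad \Delta/\varepsilon\asymp\delta\asymp\tau^{-1/2},\qquad \tau\Delta\to0.$$

Unless stated otherwise, stochastic orders refer to $\mathbb P_{(a^{(n)},b)}$ for an arbitrary deterministic sequence $a^{(n)}\to a_0$. We write $\xi_n\prec\xi_n'$ if, for every $\rho>0$, the inequality $|\xi_n|\le\tau^\rho\xi_n'$ holds with probability tending to one. A *cell* is an interval $[t_k,t_{k+1})$.

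Uniformly over $t\le\tau\log^3\tau$, with $t$ in cell $k$,

$$X_t+|Y_t|\prec1,\qquad \Delta/X_t\prec\tau^{-1/2},\qquad |X_t/X_{t_k}-1|\prec\tau^{-1/4}. \tag{3.4}$$

The first bound is (2.1) applied to high powers of $1+x^2+y^2$. The second follows from (2.2). For the third, use $R=\sqrt{2X/\sigma}$, which satisfies

$$dR_t=\beta(R_t,a_t)dt+dW_t,\qquad \beta(z,a)=\frac{a/\sigma-1/2}z-\frac{bz}2.$$

There are polynomially many cells, so the oscillation of $W$ on each is $\prec\sqrt\Delta$. Both $|\beta(R_t,a_t)|$ and $1/R_t$ are $\prec\varepsilon^{-1/2}$. The relative oscillation of $R$ is therefore $\prec(\Delta/\varepsilon)^{1/2}$.

Put $F(x)=\sqrt{2\sigma x}f'(x)=-\sqrt{2\sigma}\,x^{-3/2}$. On cell $k$, let

$$\omega(t)=t-t_k-\Delta/2,\qquad e_t=\delta^{-1}\gamma\,\omega(t)F(X_{t_k}).$$

Define

$$E_n(s)=\int_0^{s\tau}e_t\,dW_t,\qquad \widehat A_n(s)=\langle E_n\rangle_s=\int_0^{s\tau}e_t^2dt.$$

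The clock $\widehat A_n$ is $\mathcal G_n$-measurable on $[0,T/\tau]$. Its increment over cell $k$ is

$$d_k=\varepsilon^2\Delta X_{t_k}^{-3}\prec\tau^{-1/2}. \tag{3.5}$$

By (3.4), $d_k$ is $1+o_P(1)$ times the corresponding increment of $A_\tau$, uniformly over those cells. Thus $\widehat A_n\to A$ in finite-dimensional law.

Let $\widehat Y$ be the trapezoidal reconstruction of $Y$:

$$\widehat Y_t=Y_0+\frac{\gamma\Delta}2\sum_{i<k}\{f(X_{t_i})+f(X_{t_{i+1}})\},\qquad t_k\le t<t_{k+1}.$$

**Lemma 3.2** (Quadrature error). *For deterministic $S_n\to\infty$ with $S_n=O(\tau)$,*

$$\frac1{S_n}\int_0^{S_n}\big|\widehat Y_t-Y_t-\delta E_n(t/\tau)\big|\,dt=o_P(\delta),\qquad \sup_{t\le S_n}|E_n(t/\tau)|=O_P(1).$$

*Proof.* The second claim holds because $\widehat A_n(S_n/\tau)=O_P(1)$. For the first, integration by parts on each cell gives

$$\widehat Y_t-Y_t=\gamma\int_0^t\omega F(X)\,dW+\gamma\int_0^t\omega\,\mathcal Lf(Z)\,ds-\gamma\Big\{\omega(t)f(X_t)+\frac\Delta2f(X_{t_k})\Big\}.$$

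By (3.4) and $\pi(x^{-1})<\infty$, the time average of the modulus of the last term is $O_P(\Delta)=o_P(\delta)$. The first term differs from $\delta E_n(t/\tau)$ by a local martingale whose bracket is $o_P(\delta^2)$, again by (3.4).

For the middle term, put $\Omega(t)=\int_0^t\omega$, so that $-\Delta^2/8\le\Omega\le0$. Then

$$\int_0^t\omega\,\mathcal Lf\,ds=\Omega(t)\mathcal Lf(Z_t)-\int_0^t\Omega\,\mathcal L^2f\,ds-\int_0^t\Omega\sqrt{2\sigma X}\,\partial_x\mathcal Lf\,dW.$$

Here $\mathcal Lf=(2\sigma-\bar a-y)x^{-2}+b/x$. Along the path we thus have

$$|\mathcal Lf|\prec X^{-2},\qquad |\mathcal L^2f|\prec X^{-3},\qquad X(\partial_x\mathcal Lf)^2\prec X^{-5}.$$

Also $\Delta^2\sup X^{-2}\prec\tau^{-1}$, and $\Delta^2\int_0^{S_n}X^{-3}dt=O_P(\tau^{-1})$ by Proposition 3.1. The first two terms are therefore $\prec\tau^{-1}$, and the third has bracket $\prec\tau^{-2}$. All three are $o_P(\delta)$ uniformly in $t\le S_n$. □

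The following properties of (1.5) are proved in Appendix A.2. Brackets with two arguments denote the inner product of $L^2(0,\lambda)$.

**Lemma 3.3** (Information functional).

*(i) Let $\lambda<\infty$, let $\mathsf k$ be the integral operator with kernel $k(s\wedge s')$, and put $\psi=(\mathrm{Id}+\mathsf k)^{-1}1$. Then $\psi$ is nonincreasing, $0\le\psi\le1$, and $\mathcal J_\lambda(k)=\langle\psi,1\rangle$. The map $(\lambda,k)\mapsto\mathcal J_\lambda(k)$ is continuous for local $L^2$ convergence of $k$.*

*(ii) The variable $\mathcal J_\lambda(A)$ has the properties stated in Theorem 1.2. The right side in Corollary 1.3 has the values stated there.*

## 4. Transfer from deformed paths to sampled likelihoods

A path can be changed between sampling times without changing the data. Each such change gives a lower bound on the sampled likelihood ratio. In this section $b$ is suppressed from the notation for laws. Put $g(z)=f(\sigma z^2/2)$, so that $g'(R)=F(X)$.

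**Lemma 4.1** (Deformation inequality). *Work under $\mathbb P_a$, and let $a'>\sigma$. Let $\zeta$ be a stopping time and $\eta$ an adapted process. Assume that on $[0,\zeta\wedge T]$ the path of $\eta$ belongs to $H^1$, vanishes at sampling times, and satisfies $|\eta|\le R/2$. On that interval define*

$$\tilde a_t=a'+\gamma\int_0^tg(R_s+\eta_s)ds,\qquad v_t=\beta(R_t+\eta_t,\tilde a_t)-\beta(R_t,a_t)-\dot\eta_t.$$

*Then $\Lambda=\mathbf 1_{\{\zeta>T\}}\exp\{\int_0^Tv\,dW-\frac12\int_0^Tv^2dt\}$ satisfies*

$$\mathbb E_a[\Lambda\mid\mathcal G_n]\le dQ_{a',n}/dQ_{a,n}.$$

*Proof.* Let $\zeta_l$ be the minimum of $\zeta$ and the first time $\int_0^{t\wedge\zeta\wedge T}v^2$ reaches $l$. Change measure by the stochastic exponential of $\int v\,dW$ stopped at $\zeta_l\wedge T$. Under the new measure, $\widetilde W=W-\int_0^{\cdot\wedge\zeta_l}v\,dt$ is a Brownian motion on $[0,T]$. Up to $\zeta_l$,

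$$d(R+\eta)=\beta(R+\eta,\tilde a)\,dt+d\widetilde W.$$

By pathwise uniqueness, $R+\eta$ agrees up to $\zeta_l$ with the solution at parameter $a'$ driven by $\widetilde W$. On $\{\zeta_l>T\}$ that solution has the same sample as $R$. Hence, for every sample event $B$,

$$\mathbb E_a[\Lambda\mathbf 1_{\{\zeta_l>T\}}\mathbf 1_B]\le Q_{a',n}(B).$$

Let $l\to\infty$. □

*The deformation.* Take $a=a^{(n)}$ and $a'=a+h\delta$, where $h=h_n$ is bounded. On cell $k$, set

$$\dot\eta_t=c_ke_t,$$

with a coefficient $c_k$ determined by the path up to $t_k$. We use nonzero coefficients only before time $\tau\log^3\tau$. Since $\omega$ has mean zero on each cell, $\eta$ vanishes at sampling times. Let $\zeta$ be the first time that $|\eta|\ge R/2$ or a coefficient exceeds $\tau^{1/4}$ in modulus. Before $\zeta$, (3.4) gives

$$|\eta|/R\prec\tau^{1/4}\delta^{-1}\Delta^2\varepsilon^{-2}\asymp\tau^{-1/4}.$$

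So the first way of stopping has probability tending to zero.

Let $D(s)=(\tilde a_{s\tau}-a_{s\tau})/\delta$ be the rescaled discrepancy between the two feedback variables, and put $D_k=D(t_k/\tau)$. Then

$$D(s)=h+\delta^{-1}\gamma\int_0^{s\tau}\{g(R+\eta)-g(R)\}dt.$$

On cell $k$ the integrand equals $(1+o_P(1))F(X_{t_k})\eta$, uniformly. There $\eta$ has constant sign, and $\int\eta\,dt=-\int\omega\dot\eta\,dt$. Consequently $D$ is monotone on each cell and, uniformly in $k$,

$$D_{k+1}-D_k=-(1+o_P(1))\,c_kd_k,\qquad \int_{t_k}^{t_{k+1}}\dot\eta^2dt=c_k^2d_k. \tag{4.1}$$

If $\sup|D|=O_P(1)$, then also

$$v_t=\frac{\delta D(t/\tau)}{\sqrt{2\sigma X_t}}-\dot\eta_t+\mathrm{rem}_t,\qquad \int\mathrm{rem}^2dt\prec\tau^{-1}\int\dot\eta^2dt. \tag{4.2}$$

Indeed, $\mathrm{rem}=\beta(R+\eta,\tilde a)-\beta(R,\tilde a)\prec\varepsilon^{-1}|\eta|$, and $\int\eta^2\le\Delta^2\int\dot\eta^2$.

Put $Y_n(s)=Y_{s\tau}/\delta$. Let $\Psi$ be a continuous adapted process on a subinterval of $[0,\log^3\tau]$, with supremum norm and total variation $O_P(1)$. Integration by parts in (2.3), with $H(Z)\prec1$ and $Y\prec1$, gives

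$$\begin{aligned}\delta\int\Psi(t/\tau)\,dM_t^a&=-\int\Psi Y_n\,ds+o_P(1),\\ \delta^2\int\Psi(t/\tau)^2d\langle M^a\rangle_t&=\int\Psi^2ds+o_P(1).\end{aligned} \tag{4.3}$$

Likewise, (2.3) shows that $\int_0^sY_n$ is $O_P(1)$ uniformly for bounded $s$.

Suppose now that $\lambda_n=T/\tau\to\lambda\in(0,\infty)$. Let $\mathsf A$ be the operator on $L^2(0,\lambda_n)$ with kernel $\widehat A_n(s\wedge s')$. Define the $\mathcal G_n$-measurable quantities

$$\psi_n=(\mathrm{Id}+\mathsf A)^{-1}1,\qquad J_n=\langle\psi_n,1\rangle,\qquad U_n(a)=-\frac1\delta\int_0^{\lambda_n}\psi_n(s)\widehat Y_{s\tau}\,ds,$$

where $\widehat Y$ starts from $a-\bar a$. Then

$$U_n(a+h\delta)=U_n(a)-hJ_n. \tag{4.4}$$

Lemmas 3.2 and 3.3 give

$$U_n(a^{(n)})=-\langle\psi_n,Y_n+E_n\rangle+o_P(1)=O_P(1), \tag{4.5}$$

where the last bound uses the monotonicity of $\psi_n$. For nondecreasing processes, convergence of finite-dimensional laws implies convergence in law in $L^2$ on bounded intervals. Hence, for every sequence $a^{(n)}\to a_0$,

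$$J_n\xrightarrow{\mathcal L}\mathcal J_\lambda(A). \tag{4.6}$$

**Proposition 4.2** (One-sided expansion). *Suppose $\lambda_n\to\lambda\in(0,\infty)$. For $a=a^{(n)}\to a_0$ and bounded $h=h_n$,*

$$\log\frac{dQ_{a+h\delta,n}}{dQ_{a,n}}\ge hU_n(a)-\frac12h^2J_n-o_P(1).$$

*Proof. Deterministic controls.* Fix a measurable $w:[0,\lambda+1]\to[0,1]$ and restrict it to $[0,\lambda_n]$. Put $c(s)=h\int_s^{\lambda_n}w$ and use $c_k=c(t_k/\tau)$. These coefficients are bounded, so $\zeta>T$ with probability tending to one. By (4.1) and (3.5),

$$\sup|D-\Psi|=o_P(1),\qquad \Psi(s):=h-\int_0^sc\,d\widehat A_n=h(1-\mathsf Aw)(s).$$

The process $\Psi$ is adapted and has total variation $O_P(1)$. We may replace $D$ by $\Psi$ in (4.2), at a cost $o_P(1)$ in $L^2(dt)$. Furthermore,

$$\int_0^T\dot\eta\,dW=h\langle w,E_n\rangle+o_P(1),\qquad \int_0^T\dot\eta^2dt=h^2\langle w,\mathsf Aw\rangle+o_P(1).$$

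The cross term $\delta\int\Psi X^{-1/2}\dot\eta\,dt$ is $o_P(1)$. To see this, note that $\dot\eta$ has mean zero on each cell, while $\Psi X^{-1/2}$ oscillates there by $o_P(1)X^{-1/2}$, and apply Cauchy–Schwarz.

By (4.3), the variable $\Lambda(w)$ of Lemma 4.1 therefore satisfies $\log\Lambda(w)=\Phi_n(w)+o_P(1)$, where

$$\Phi_n(w)=-h\langle1-\mathsf Aw,Y_n\rangle-h\langle w,E_n\rangle-\frac{h^2}2\big\{\|1-\mathsf Aw\|_2^2+\langle w,\mathsf Aw\rangle\big\}.$$

*Selection from the sample.* Since $1-\mathsf A\psi_n=\psi_n$, (4.5) gives

$$\Phi_n(\psi_n)=\Pi_n+o_P(1),\qquad \Pi_n:=hU_n(a)-\tfrac12h^2J_n.$$

The function $\psi_n$ anticipates the path, so it cannot itself serve as a control. We approximate it by finitely many deterministic ones.

The total variation of $\mathsf A(w-w')$ is at most $\widehat A_n(\lambda_n)\|w-w'\|_1$. Hence $\Phi_n$ is Lipschitz for the $L^1$ norm on $[0,1]$-valued functions, with a constant $C_n=O_P(1)$. The nonincreasing functions from $[0,\lambda+1]$ to $[0,1]$ form a compact subset of $L^1$, which contains $\psi_n$ extended by zero. Choose a finite $\rho$-net $(w_i)$ in it, and let $i^*$ be the first index closest to $\psi_n$. Then

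$$\log\Lambda(w_{i^*})\ge\Pi_n-\rho C_n-o_P(1).$$

The index $i^*$ is $\mathcal G_n$-measurable. Applying Lemma 4.1 to each $w_i$ separately gives, for $x\in(0,1)$,

$$\frac{dQ_{a+h\delta,n}}{dQ_{a,n}}\ge\mathbb E_a[\Lambda(w_{i^*})\mid\mathcal G_n]\ge e^{\Pi_n-x}\,\mathbb P_a\big(\log\Lambda(w_{i^*})\ge\Pi_n-x\mid\mathcal G_n\big). \tag{4.7}$$

For small $\rho$ and large $n$, the event on the right has probability at least $1-x^2$. Its conditional probability is then at least $1-x$ outside an event of probability at most $x$. Since $x$ is arbitrary, the claim follows. □

*Proof of Theorem 1.2.* Write $\ell_n$ for the likelihood ratio in (1.6).

*Finite $\lambda$.* Put $U_n=U_n(a_0)$. Apply Proposition 4.2 at $a_0$ with shift $h_n$, and at $a_0+h_n\delta$ with shift $-h_n$. By (4.5) and (4.6), $1/\ell_n$ is tight under the first law and $\ell_n$ is tight under the second. The two sampled laws are therefore mutually contiguous.

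By (4.4), the second application reads

$$\log\ell_n\le h_nU_n-\tfrac12h_n^2J_n+o_P(1).$$

Contiguity makes this remainder $o_{\mathbb P_0}(1)$. Together with the first application, this proves the expansion.

Let $(U,J)$ be a subsequential limit of $(U_n,J_n)$ under $\mathbb P_0$. By (4.6), $J_n$ has the same limit law under every local alternative. Le Cam's third lemma thus gives $\mathbb E[e^{hU-h^2J/2}\mid J]=1$ for each $h$. Hence $U$ is conditionally $\mathcal N(0,J)$.

*Infinite $\lambda$.* Fix $L\ge1$, and round $L\tau$ to the grid. Let $\ell_n^L,U_n^L,J_n^L,\psi_n^L$ refer to the observations up to $L\tau$. We claim that

$$\lim_{L\to\infty}\limsup_{n\to\infty}\mathbb E_0|\ell_n/\ell_n^L-1|=0, \tag{4.8}$$

uniformly over bounded shifts.

On $[0,L\tau]$ use the controls in Proposition 4.2. Let $S$ be the first grid point after $\tau\log^2\tau$. Continue each control as follows, stopping at $T$ if that comes first.

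On $[L\tau,S]$ take $c_k=D_k$. By (4.1) and (3.5), with probability tending to one, $|D|$ is nonincreasing there and

$$|D(s)|\le2|D(L)|e^{-\{\widehat A_n(s)-\widehat A_n(L)\}/2},\qquad \sum_kc_k^2d_k\le\sum_k(D_k^2-D_{k+1}^2)\le D(L)^2. \tag{4.9}$$

By Lemma 2.1(ii), (3.1) applies to the path after $L\tau$, with an asymptotic bound that does not depend on $L$. It follows that $\int_L^{S/\tau}D^2ds\le D(L)^2O_P(1)$, and that $D(S/\tau)$ is smaller in probability than every power of $1/\tau$.

We remove this last discrepancy in the cell $[S,S+\Delta)$, of index $k$ say. Divide it into consecutive intervals of lengths $2^{-i}\Delta$, $i\ge1$. On the $i$th interval use the same deformation, with $\omega$ measured from the midpoint of that interval. Then (4.1) and (4.2) hold with $8^{-i}d_k$ in place of $d_k$. Choose the coefficient to be the current value of $D$ divided by $8^{-i}d_k$.

With probability tending to one, each step reduces $|D|$ by a factor of at least $16$. By (3.4), $1/d_k$ is bounded by a power of $\tau$, so by induction all these coefficients have modulus at most one. The total contribution to $\int\dot\eta^2$ is at most $d_k=o_P(1)$. At time $S+\Delta$ both $D$ and $\eta$ vanish. We put $\eta=0$ afterwards, which makes $v=0$ for the rest of the record.

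All coefficients are $O_P(1)$, so $\zeta>T$ with probability tending to one. By (4.2), (4.3) and (4.9),

$$\int_{L\tau}^Tv^2dt\le D(L)^2O_P(1)+o_P(1),$$

with an asymptotic bound independent of $L$ and of the net. For the selected control,

$$|D(L)|\le|h_n|\{\psi_n^L(L)+\rho\widehat A_n(L)\}+o_P(1),\qquad \psi_n^L(L)\le J_n^L/L.$$

The limit of $J_n^L$ is $\mathcal J_L(A)\le\mathcal J_\infty(A)<\infty$. The index $i^*$ is known at time $L\tau$, so the selected integrand is adapted after that time. Hence the part of $\log\Lambda(w_{i^*})$ accumulated after $L\tau$ tends to zero in probability if we let $n\to\infty$, then $\rho\to0$, and then $L\to\infty$.

Now (4.7) and the finite case show that, for each $x>0$ and all large $L$,

$$\limsup_n\mathbb P_0(\ell_n/\ell_n^L<1-x)\le x.$$

The ratio $\ell_n/\ell_n^L$ is positive and has mean one, so (4.8) follows. A diagonal choice of $L_n\to\infty$ gives (1.6) with $(U_n,J_n)=(U_n^{L_n},J_n^{L_n})$. The remaining assertions are Lemma 3.3(ii). □

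For finite $\lambda$, (4.4) shows that $a_0+\delta U_n/J_n$ does not depend on $a_0$. When $b$ is known it is therefore an estimator, and its error divided by $\delta$ converges in law to $G/\sqrt J$. Applied to an initial stretch of length $\tau$, it also attains the rate $\delta$ when $\lambda=\infty$.

*Proof of Theorem 1.1.* Suppose $T/\tau\to0$. Lemma 3.2 gives

$$\int_0^T|\widehat Y_t-Y_t|\,dt=O_P(T\delta)=o_P(\sqrt T).$$

Since $\mathbb E_\mu|X_t-X_0|\le C\sqrt t$ for $t\le1$, the Riemann sum of $X$ has error $O_P(T\sqrt\Delta)$. This is $o_P(\sqrt T)$ because $\tau\Delta\to0$. By (2.3), (2.4) and tightness of $Z_T$, the vector $M_T/\sqrt T$ is within $o_P(1)$ of a $\mathcal G_n$-measurable vector. Whenever the central sequence of a LAN experiment has this property, the restriction to $\mathcal G_n$ is LAN with the same information (Ning, 2026, Lemma 4.1).

If (1.3) fails, pass to a subsequence with $T/\tau\to\lambda\in(0,\infty]$. Suppose the submodel with known $b$ were LAN at a local scale $\delta_n'$. Along a further subsequence, $\delta_n'/\delta_n$ converges in $[0,\infty]$. If the limit is $0$ or $\infty$, one of the two expansions forces the likelihood ratios at the other scale to tend to one, which is a contradiction. Otherwise, add the log-likelihood ratios at $a_0+\delta_n$ and $a_0-\delta_n$. LAN makes the sum converge to a constant, whereas Theorem 1.2 gives the nonconstant limit $-J$. □

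*Proof of Corollary 1.3.* Under (1.6), the local asymptotic minimax risk for a bounded, continuous, symmetric bowl-shaped loss is at least the expected loss of $G/\sqrt J$ (Jeganathan, 1983; Le Cam and Yang, 2000). Apply this to $|x|^p\wedge l$, let $l\to\infty$, and use Lemma 3.3(ii). □

# A Technical proofs

## A.1 Ergodicity

*Proof of Lemma 2.1.* (i) Put $w=bx-2y$ and, for a constant $y_*>0$,

$$V=C+\log\frac1x+\frac1\gamma\int_0^y(u\wedge y_*)\,du+e^{w/(2\sigma)}.$$

Applying $\mathcal L$ to the two middle terms gives at most $b-b/(mx)-m(y\wedge y_*)$. For the last term,

$$\mathcal Le^{w/(2\sigma)}=\frac{e^{w/(2\sigma)}}{2\sigma}\Big(b\bar a+2\gamma m-\frac{2\gamma}x-\frac{bw}2\Big)\le C_1-mw_+,$$

with $C_1>0$ independent of $y_*$. Since $w_+\ge2y_-$,

$$\mathcal LV\le b+C_1-\frac b{mx}-m(y_+\wedge y_*)-\frac m2w_+.$$

Take $y_*=(b+C_1+1)/m$. Then $\mathcal LV\le-1$ except on a set where $1/x$, $y_+$ and $w_+$ are all bounded, and such a set is relatively compact. The last two terms of $V$ sum to at least $c(x+|y|)-C'$ for some $c>0$. The other stated properties follow for large $C$.

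(ii) We have $\pi'/\pi=(r-1)f$, so the vector field $(y,\gamma f(x))$ is divergence free with respect to $\mu$. The rest of $\mathcal L$ is the CIR generator, for which $\pi$ is invariant. Hence $\mu(\mathcal L\Phi)=0$ for $\Phi\in C_c^\infty$. By (i) the martingale problem is well posed, so Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17) shows that $\mu$ is invariant.

Since $f'$ never vanishes, the noise field and its bracket with the drift span the plane at every point. Under this condition the diffusion has a jointly smooth transition density (Ichihara and Kunita, 1974). By Scheffé's lemma, its time-one kernel $P_1(z,\cdot)$ is continuous in total variation.

Let $B$ be a tail event. Then $\mathbb P_\mu(B\mid Z_s,s\le t)=u_t(Z_t)$, where each $u_t$ is $P_1$ applied to a $[0,1]$-valued function. The family $(u_t)$ is therefore equicontinuous. Martingale convergence gives $\mu(u_t(1-u_t))\to0$. Any locally uniform subsequential limit is thus continuous and $\{0,1\}$-valued, hence constant. So $\mathbb P_\mu(B)=\mu(u_t)\in\{0,1\}$, which also proves ergodicity.

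If $P_1(z,\cdot)$ has $\mu$-density $p_z$, reverse martingale convergence gives $\mathbb E_\mu[p_z(Z_1)\mid Z_s,s\ge t]\to1$ in $L^1$. This is convergence in total variation from $z$. It is locally uniform by continuity of $P_1$. □

## A.2 The information functional

*Proof of Lemma 3.3.* (i) Write $\phi(s)=\int_s^\lambda w$. Fubini's theorem gives

$$\mathsf kw(s)=\int_0^s\phi\,dk,\qquad \langle w,\mathsf kw\rangle=\int_0^\lambda\phi^2dk.$$

Thus (1.5) minimizes $\langle w,(\mathrm{Id}+\mathsf k)w\rangle$ subject to $\langle w,1\rangle=1$. The unique minimizer is $\psi/\langle\psi,1\rangle$, and $\mathcal J_\lambda(k)=\langle\psi,1\rangle$.

Replacing $\phi$ by $|\phi|$ and using uniqueness shows that $c(s)=\int_s^\lambda\psi$ is nonnegative. Hence $\psi=1-\int_0^\cdot c\,dk$ is nonincreasing and at most one. It is nonnegative because $c$ is. For continuity, rescale to $[0,1]$. Local $L^2$ convergence of $k$ gives Hilbert–Schmidt convergence of $\mathsf k$, and the inverses have norm at most one.

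(ii) For finite $\lambda$, strict increase of $A$ and the linear test function give

$$1/\lambda<1/\mathcal J_\lambda(A)\le1/\lambda+A(\lambda).$$

Since $A(\lambda)$ is arbitrarily small with positive probability, $\mathcal J_\lambda(A)$ is nonconstant. For $\lambda\ge1$, every admissible $\phi$ either exceeds $1/2$ on $[0,1]$ or has $\int\phi'^2\ge1/4$. Hence $\mathcal J_\infty(A)\le4/(1\wedge A(1))<\infty$.

For finite $\lambda$, we have $\psi(s)\le\psi(\lambda)+A(\lambda)\int_s^\lambda\psi$. Gronwall's inequality and $\psi(0)=1$ give $\psi(\lambda)>0$. Since $d\psi=-c\,dA$ and $dc=-\psi\,ds$, the ratio $\varrho=\psi/c$ satisfies, on $[0,\lambda)$,

$$\varrho(s)=1/\mathcal J_{\lambda-s}\big(A(s+\cdot)-A(s)\big),\qquad d\varrho=\varrho^2ds-dA.$$

As $\lambda\to\infty$, $\varrho$ decreases, and the equation persists on $[0,1]$ by dominated convergence. The limit is stationary, and $\varrho(s)$ depends only on the jumps of $A$ after $s$. Take expectations in

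$$e^{-u\varrho(1)}-e^{-u\varrho(0)}=-u\int_0^1\varrho^2e^{-u\varrho}ds+\sum_{s\le1}e^{-u\varrho(s)}\big(1-e^{-u\{A(s)-A(s-)\}}\big).$$

By the Mecke formula for the Poisson process of jumps, $\varphi(u)=\mathbb Ee^{-u\varrho(0)}$ satisfies

$$\varphi''(u)=u^{\alpha-1}\varphi(u).$$

The only bounded solution with $\varphi(0+)=1$ is (1.7). The expansion of $K_\nu$ at zero gives $-\varphi'(0+)=\nu^{2\nu}\Gamma(1-\nu)/\Gamma(1+\nu)$. For $0<p<4$,

$$\Gamma(2-p/2)\,\mathbb E\varrho(0)^{p/2}=\int_0^\infty u^{1-p/2}\varphi''(u)\,du=\int_0^\infty u^{\alpha-p/2}\varphi(u)\,du.$$

This is finite exactly when $p<2(1+\alpha)=r+1$. Since $r+1<4$, all higher moments are infinite too. In particular $\mathcal J_\infty(A)$ is nonconstant. □

# B Related literature

**Design conditions.** Genon-Catalot and Larédo (2014) and Becheri et al. (2016) use $n\Delta_n^2\to0$ as a sufficient condition when comparing sampled and continuous experiments. The LAN results cited in Section 1 need no such condition. Nor is one needed for certain hidden switching diffusions (arXiv:2612.21780, Proposition 3.5), so failure of the Markov property does not by itself cause information loss. In (1.1) with $1<r<3$, a design condition is necessary, and it is strictly stronger than $n\Delta_n^2\to0$.

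**Partial observation.** Holbach (2019) proves continuous-observation LAN for degenerate diffusions whose hidden coordinates can be reconstructed from one observed coordinate and the initial state. Model (1.1) has the same reconstruction property. Gloter and Gobet (2008) obtain mixed normal limits for the diffusion parameter of an integrated diffusion on a fixed horizon. Here the process is ergodic and the continuous experiment is LAN, so the randomness of the information is caused by sampling. Le Cam and Yang (1988) give general sufficient conditions for LAN to survive a reduction of the data. We know of no published ergodic diffusion example in which sampling with vanishing mesh turns LAN into a mixed normal limit.

**Sources of the methods.** Feedback that preserves a given marginal law, with a Gaussian invariant law for the controller, is the principle of adaptive Langevin thermostats (Jones and Leimkuhler, 2011; Leimkuhler et al., 2020). Perturbing a path and compensating by Girsanov's theorem goes back to Bismut (1981). Steering away an initial discrepancy is used by Hairer and Mattingly (2006). The excursion limit in Proposition 3.1 plays the role of the tail process of Basrak and Segers (2009). Deducing mixed normality from invariance of the information's limit law under local alternatives is classical (Le Cam and Yang, 2000). The equation for the transform of a stationary Riccati variable in Appendix A.2 is the method of Frisch and Lloyd (1960); see Comtet et al. (2011) for Lévy disorder.
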